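\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\hm}{\mathit{hom}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[The convex representation of Pareto values]
{The Convex Representation of Pareto Values without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
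A multi-objective polynomial optimization problem asks for feasible points
at which several polynomials cannot all be improved.
Nie and Yang used the moment cone to describe the interior of the convex hull
of its epigraph set. When the epigraph set is convex, this characterizes
weakly Pareto values by the boundary of a convex set.
Their proof relies on supporting hyperplanes and strong conic duality,
and it assumes that the feasible set has an interior point.
We give a short direct proof whose only tool is dominated convergence.
It applies to every feasible set.
We also give a self-contained proof of their semidefinite representation
for SOS-convex polynomials.
\end{abstract}

\maketitle

\section{Introduction}

Let $f_i$ and $c_j$ be real polynomials in $x=(x_1,\ldots,x_n)$,
and let $\cE,\cI$ be finite index sets. They define the
multi-objective optimization problem (MOP)
\begin{equation}\label{mop}
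\left\{\begin{array}{rl}
\min & f(x)\coloneqq(f_1(x),\ldots,f_m(x))\\
\st & c_j(x)=0\ (j\in\cE),\\
    & c_j(x)\ge 0\ (j\in\cI).
\end{array}\right.
\end{equation}
We write $K$ for its feasible set and $d$ for the largest degree of an
objective. Vectors are compared entrywise, so $u<v$ means that
$u_i<v_i$ for every $i$.

\begin{definition}
A vector $v\in f(K)$ is a \emph{weakly Pareto value} (WPV) if no $x\in K$
satisfies $f(x)<v$. The \emph{epigraph set} of \eqref{mop} is
$\cU\coloneqq f(K)+\re^m_+$.
\end{definition}

Moment methods have been used to describe such values.
Magron, Henrion and Lasserre \cite{MHL} approximate Pareto curves by
semidefinite relaxations. Nie and Yang \cite{NY} give an exact description.
With $\mathscr{R}_d(K)$ the moment cone of $K$ (see Section~\ref{sc:pre}),
they introduce the set
\begin{equation}\label{set:V}
\cV\coloneqq\left\{v\in\re^m \,\left|\,
\begin{array}{l}
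v_i>\langle f_i,y\rangle\ (i=1,\ldots,m)\\
\text{for some } y\in\mathscr{R}_d(K)\text{ with } y_0=1
\end{array}\right.\right\}.
\end{equation}
Their representation theorem \cite[Theorem~3.2]{NY} assumes that $K$ has an
interior point. It states that $\cV$ is the interior of $\conv(\cU)$ and that,
for convex $\cU$, the WPVs are exactly the points of $f(K)$ on the boundary
of $\cl(\cV)$. This is the first result announced in \cite{NY},
and we regard it as the main theorem of that paper.

The proof in \cite{NY} is the only one we know of.
It describes interior points through supporting hyperplanes, and writes the
search for a hyperplane as a conic program over nonnegative polynomials.
The dual program is then derived over $\cl(\mathscr{R}_d(K))$.
An interior point of $K$ makes the moment cone full dimensional,
which gives strict feasibility and strong duality.
Finally, a dual point is moved into $\mathscr{R}_d(K)$ and rescaled.
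This raises two questions:
\begin{itemize}
\item Can the theorem be proved without duality or separation?
\item Does it hold when $K$ has no interior point, as happens in the presence
of any nontrivial equality constraint?
\end{itemize}

\subsection*{Contributions}

We answer both questions affirmatively. The point is that the inequalities in
\eqref{set:V} are strict, so they survive when an integral is replaced by a
nearby finite sum. Hence $\cV$ consists of the vectors lying strictly above
some convex combination of objective values. The interior of $\conv(\cU)$ has
the same description. None of the steps listed above is needed.
The argument is in Section~\ref{sc:geo}, where we also prove the SOS-convex
version \cite[Theorem~3.3]{NY} without an interior point.

The ingredients are classical; our contribution is to show that they suffice.
Identities like those of Lemma~\ref{lem:dom} are familiar in vector
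optimization (see \cite{BK,TKT}). The nearest-point approximation used for
Theorem~\ref{thm:main} is the standard one from the construction of the Bochner
integral. It gives an approximate form of the fact that the mean of a random
vector lies in the convex hull of its range (see \cite[Theorem~3.2]{Kle}).
The exact form is usually proved by supporting hyperplanes and induction on
the dimension, and we do not use it.
The Jensen inequality \eqref{jensen} is due to Lasserre
\cite[Theorem~2.6]{Las}, who derives it from a Taylor expansion of Helton and
Nie \cite{HN}. We follow their idea but apply the linear functional first,
so that no integral of SOS matrices has to be shown to be SOS.

Section~\ref{sc:pre} fixes the notation, and Section~\ref{sc:con} discusses
a limitation of the representation. Appendix~\ref{sc:ubd}, which is independent
of the rest, treats the unboundedness certificate of \cite{NY}.

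\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $\re^m_+=\{u\in\re^m: u\ge0\}$ and $e=(1,\ldots,1)$, and $e_i$ is the
$i$th unit vector. The norm $\|\cdot\|$ is Euclidean.
The operators $\conv$, $\cl$, $\inte$ give the convex hull, closure and interior.
Let $\re[x]_k$ be the space of polynomials of degree at most $k$,
let $\Sigma[x]_k$ be the cone of sums of squares (SOS) in it,
and let $[x]_k=(x^\alpha)_{\alpha\in\N^n_k}$ be the vector of its monomials.

\subsection{Moments}
A real vector $y=(y_\alpha)_{\alpha\in\N^n_k}$ acts linearly on $\re[x]_k$
by $\langle x^\alpha,y\rangle=y_\alpha$. For a closed set $T\subseteq\re^n$,
the \emph{moment cone} $\mathscr{R}_k(T)$ consists of the vectors
$\int[x]_k\dd\mu$, where $\mu$ is a Borel measure on $T$ for which $[x]_k$ is
integrable. For such $y$ we have $\langle p,y\rangle=\int p\dd\mu$,
and $y_0=1$ says that $\mu$ is a probability measure.

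For $y\in\re^{\N^n_{2k}}$, the \emph{moment matrix} is
$M_k[y]=(y_{\alpha+\beta})_{\alpha,\beta\in\N^n_k}$. It is positive
semidefinite, written $M_k[y]\succeq0$, exactly when
$\langle q^2,y\rangle\ge0$ for all $q\in\re[x]_k$.

\section{Geometry of Pareto values}\label{sc:geo}

\subsection{Strict domination}

For an arbitrary set $A\subseteq\re^m$, put
\[
A^{>}\coloneqq\{v\in\re^m:\ a<v\text{ for some }a\in A\}.
\]
Thus $v\in f(K)$ is a WPV exactly when $v\notin f(K)^{>}$.

\begin{lemma}\label{lem:dom}
For every $A\subseteq\re^m$, we have:
\begin{itemize}
\item[(i)] Both $A+\re^m_+$ and $\cl(A^{>})$ have interior $A^{>}$.
\item[(ii)] A point $v\in A$ is on the boundary of $\cl(A^{>})$
if and only if $v\notin A^{>}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $A^{>}$ is a union of open orthants, so it is open, and
\[
A^{>}\subseteq A+\re^m_+\subseteq\cl(A^{>}).
\]
If $v$ is interior to $\cl(A^{>})$, then $v-\epsilon e\in\cl(A^{>})$ for some
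$\epsilon>0$. The open set $\{u:u<v\}$ contains $v-\epsilon e$,
so it meets $A^{>}$. Hence $v\in A^{>}$, which proves (i).
By (i), the boundary of $\cl(A^{>})$ is $\cl(A^{>})\setminus A^{>}$.
Since $A\subseteq\cl(A^{>})$, this gives (ii).
\end{proof}

\subsection{A convex representation}

The next statement is \cite[Theorem~3.2]{NY} with the assumption on $K$ removed.

\begin{theorem}\label{thm:main}
For every MOP \eqref{mop}, we have $\inte(\conv(\cU))=\cV$.
If $\cU$ is convex, then $v\in f(K)$ is a WPV if and only if $v$ is on the
boundary of $\cl(\cV)$.
\end{theorem}

\begin{proof}
Let $C\coloneqq\conv(f(K))$. We claim that $\cV=C^{>}$.

If $\sum_k\lambda_kf(p_k)<v$ for a convex combination with $p_k\in K$,
then $y=\sum_k\lambda_k[p_k]_d$ shows that $v\in\cV$.

Conversely, let $v\in\cV$, so that $\int f\dd\mu<v$ for a probability measure
$\mu$ on $K$. Take a dense sequence $a_1,a_2,\ldots$ in $f(K)$. For $x\in K$,
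let $s_N(x)$ be the first of $a_1,\ldots,a_N$ that is nearest to $f(x)$.
The Borel function $s_N$ takes finitely many values, all in $f(K)$,
so $\int s_N\dd\mu\in C$. The functions $\|s_N-f\|$ tend to $0$ pointwise
and are bounded by the integrable function $\|a_1-f\|$.
By dominated convergence, $\int s_N\dd\mu<v$ for large $N$.
So $v\in C^{>}$, and the claim holds.

Since $\conv(\cU)=C+\re^m_+$, Lemma~\ref{lem:dom}(i) gives
$\inte(\conv(\cU))=C^{>}=\cV$. If $\cU$ is convex, then
$\cV=\inte(\cU)=f(K)^{>}$ by Lemma~\ref{lem:dom}(i),
and the second assertion is Lemma~\ref{lem:dom}(ii) for $A=f(K)$.
\end{proof}

We make two remarks on this proof.
\begin{itemize}
\item It requires neither boundedness of $K$ nor closedness of $\cU$ or
$\mathscr{R}_d(K)$.
\item Its one analytic step, that an integral is a limit of convex combinations
of values, is itself a consequence of the theorem. Indeed, let
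$a=\int f\dd\mu$ and apply the theorem to the $2m$ objectives $(f,-f)$ and the
vector $(a+\epsilon e,-a+\epsilon e)$, with $\epsilon>0$.
This yields $c\in C$ with $a-\epsilon e\le c\le a+\epsilon e$.
\end{itemize}

\begin{example}
Let $K=\{x\in\re^2_+:x_1^2+x_2^2=1\}$, which has no interior point.

(i) Take $f=(x_1^2,x_2^2)$. The cone $\mathscr{R}_2(K)$ lies in the hyperplane
$y_{20}+y_{02}=y_{00}$, so it has no interior point either.
The set $f(K)$ is the segment from $e_1$ to $e_2$. Hence $\cU$ is convex and
\[
\cV=\{v: v_1>0,\ v_2>0,\ v_1+v_2>1\}.
\]
All points of the segment are WPVs, and all are on the boundary of $\cl(\cV)$.

(ii) Take $f=(x_1,x_2)$, as in \cite[Section~3.1]{NY}. The set $\cV$ is the same
as in (i). All points of the arc are WPVs, but only its endpoints are on the
boundary of $\cl(\cV)$. So the second assertion of Theorem~\ref{thm:main} can
fail for nonconvex $\cU$.
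\end{example}

\subsection{The SOS-convex case}

Following \cite{HN}, call a polynomial $p$ \emph{SOS-convex} if its Hessian
factors as $\nabla^2p=Q^TQ$ with $Q$ a matrix of real polynomials.
Let $d_0$ be the least nonnegative integer such that all $f_i,c_j$ lie in
$\re[x]_{2d_0}$, and put
\begin{equation}\label{set:V1}
\cV_1\coloneqq\left\{v\in\re^m\,\left|\,
\begin{array}{l}
v_i>\langle f_i,y\rangle\ (i=1,\ldots,m),\quad
\langle c_j,y\rangle\ge0\ (j\in\cI)\\
\text{for some }y\in\re^{\N^n_{2d_0}}\text{ with }y_0=1,\ M_{d_0}[y]\succeq0
\end{array}\right.\right\}.
\end{equation}
The next statement is \cite[Theorem~3.3]{NY}, again with no interior point
required. Its proof uses no measures.

\begin{theorem}\label{thm:sos}
Let $\cE=\emptyset$, and let every $f_i$ and every $-c_j$ be SOS-convex.
Then $\inte(\cU)=\cV_1$, and $v\in f(K)$ is a WPV if and only if $v$ is on the
boundary of $\cl(\cV_1)$.
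\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dom}, it is enough to show that $\cV_1=f(K)^{>}$.
If $f(\xi)<v$ with $\xi\in K$, then $y=[\xi]_{2d_0}$ shows that $v\in\cV_1$.

Conversely, let $v,y$ be as in \eqref{set:V1}. We find $\xi\in\re^n$ such that
\begin{equation}\label{jensen}
p(\xi)\le\langle p,y\rangle\quad
\text{for every SOS-convex }p\in\re[x]_{2d_0}.
\end{equation}
Taking $p=-c_j$ and $p=f_i$ then gives $\xi\in K$ and $f(\xi)<v$, as required.

If $d_0=0$, any $\xi$ works. Otherwise, let $\xi=(y_{e_1},\ldots,y_{e_n})$ and
write $\nabla^2p=Q^TQ$. The diagonal entries of $Q^TQ$ have degree at most
$2d_0-2$. Leading forms cannot cancel in a sum of real squares, so the entries
of $Q$ have degree at most $d_0-1$. The univariate polynomial
\[
\varphi(t)\coloneqq\big\langle p(\xi+t(x-\xi)),\,y\big\rangle
\]
has $\varphi'(0)=\langle\nabla p(\xi)^T(x-\xi),y\rangle=0$, by the choice of $\xi$.
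Since $M_{d_0}[y]\succeq0$, it also has
\[
\varphi''(t)=\big\langle\|Q(\xi+t(x-\xi))\,(x-\xi)\|^2,\,y\big\rangle\ge0 .
\]
Hence $\varphi(0)\le\varphi(1)$, which is \eqref{jensen}.
\end{proof}

Because $K$ may now have empty interior, Theorem~\ref{thm:sos} covers affine
equality constraints: write each as two opposite inequalities.

\section{Conclusions and discussions}\label{sc:con}

The two representation theorems of \cite{NY} reduce to the identities
\[
\cV=\conv(f(K))^{>},\qquad \cV_1=f(K)^{>}.
\]
The first holds for every MOP and follows by approximating an integral with
finite sums. The second holds for SOS-convex data and follows from the
convexity of a univariate polynomial.

The set $\cV$ does not record which of its boundary points are attained.
For $f=(x_1,x_1)$, the feasible sets $\{x\in\re^2:x_1\ge0\}$ and
$\{x\in\re^2:x_1\ge0,\ x_1x_2=1\}$ both give $\cV=\{v:v>0\}$.
The first problem has a WPV and the second has none.
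Our argument therefore says nothing about the following question;
see \cite{JLP,NY} for work on the existence of WPVs.

\begin{question}
For unbounded $K$ and convex $\cU$, which moment conditions decide whether the
boundary of $\cl(\cV)$ meets $f(K)$?
\end{question}

\appendix

\section{Unboundedness in polynomial optimization}\label{sc:ubd}

Nie and Yang also give a certificate that a polynomial is unbounded below on $K$
\cite[Theorem~A.1]{NY}. They prove its first part through compact sections and
extreme rays of the moment cone. Here too one can work with points, and the
moment problem becomes the minimization of a ratio.

In this appendix, $g$ is a polynomial of degree $d\ge1$ and
$d_1\coloneqq\lceil d/2\rceil$. For a polynomial $p$, let
$\tilde p(x_0,x)=x_0^{\deg p}p(x/x_0)$ and $p^{\hm}(x)=\tilde p(0,x)$. Put
\begin{align*}
\widetilde K&\coloneqq\{(x_0,x):\ \tilde c_j=0\ (j\in\cE),\
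\tilde c_j\ge0\ (j\in\cI),\ x_0^2+\|x\|^2=1,\ x_0\ge0\},\\
K^\circ&\coloneqq\{x:(0,x)\in\widetilde K\}.
\end{align*}
The certificate is a solution of
\begin{equation}\label{cert}
\langle g^{\hm},z\rangle=-1,\qquad z\in\mathscr{R}_d(K^\circ).
\end{equation}
It is sought by choosing $R\in\inte(\Sigma[x]_{2d_1})$ and solving
\begin{equation}\label{minR}
\min\ \langle R,z\rangle\quad\st\quad
\langle g^{\hm},z\rangle=-1,\ \ z\in\mathscr{R}_{2d_1}(K^\circ).
\end{equation}
We use one classical fact: a finite concave function on an open convex subset of
a Euclidean space is differentiable outside a Lebesgue null set
\cite[Theorem~25.5]{Roc}. Deducing generic uniqueness from it is standard
(see \cite[Proposition~7]{BDL}). The proof of item (ii) below is that of
\cite{NY}, included for completeness.

\begin{theorem}\label{thm:ubd}
The following hold.
\begin{itemize}
\item[(i)] If \eqref{cert} has a solution, then for all
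$R\in\inte(\Sigma[x]_{2d_1})$ outside a null set, \eqref{minR} has exactly one
minimizer. It has the form $\lambda[u]_{2d_1}$ with $\lambda>0$ and
$u\in K^\circ$.
\item[(ii)] If $\lambda[u]_d$ solves \eqref{cert}, where $\lambda>0$ and
$(0,u)\in\cl(\widetilde K\cap\{x_0>0\})$, then $\inf_Kg=-\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $h=-g^{\hm}$ and $P=\{u\in K^\circ:h(u)>0\}$. By \eqref{cert}, $P$ is
nonempty. For $u\in P$, the vector $z_u\coloneqq[u]_{2d_1}/h(u)$ is feasible for
\eqref{minR}. Every $R\in\inte(\Sigma[x]_{2d_1})$ is positive, since $R-\epsilon$
is SOS for some $\epsilon>0$. So $h/R$ attains a positive maximum on the compact
set $K^\circ$, and
\[
\rho(R)\coloneqq\min_{u\in P}\frac{R(u)}{h(u)}=\min_{u\in P}\,\langle R,z_u\rangle
\]
is attained and positive. As a minimum of linear functions, $\rho$ is concave.
Let $R$ be a point where it is differentiable. If $u$ attains the minimum, then
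$\langle\cdot,z_u\rangle\ge\rho$ with equality at $R$, so $z_u=\nabla\rho(R)$.
Since $z_u$ determines $u$, there is only one such $u$. Thus $R-\rho(R)h$
vanishes at $u$ and is positive on the rest of $K^\circ$.
If $z$ is feasible for \eqref{minR} and comes from the measure $\nu$, then
\[
\langle R,z\rangle-\rho(R)=\int\big(R-\rho(R)h\big)\dd\nu\ge0 .
\]
Equality holds exactly when $\nu$ is concentrated at $u$, and then the
constraint forces $z=z_u$. So $z_u$ is the only minimizer.

(ii) Take $(t_k,u_k)\in\widetilde K$ converging to $(0,u)$, with $t_k>0$.
Then $u_k/t_k\in K$ and
$t_k^d\,g(u_k/t_k)=\tilde g(t_k,u_k)\to g^{\hm}(u)=-1/\lambda$.
Hence $g(u_k/t_k)\to-\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDL}
J.~Bolte, A.~Daniilidis and A.~S.~Lewis,
\emph{Generic identifiability and second-order sufficiency in tame convex
optimization}, arXiv:0901.3117, 2009.

\bibitem{BK}
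W.~W.~Breckner and G.~Kassay,
\emph{A systematization of convexity concepts for sets and functions},
J. Convex Anal. 4 (1997), 109--127.

\bibitem{HN}
J.~W.~Helton and J.~Nie,
\emph{Semidefinite representation of convex sets},
Math. Program. 122 (2010), 21--64.

\bibitem{JLP}
L.~Jiao, J.~H.~Lee and T.-S.~Pham,
\emph{Pareto optimality under nondegeneracy at infinity},
arXiv:2610.24983, 2026.

\bibitem{Kle}
I.~Klebanov,
\emph{Graph convex hull bounds as generalized Jensen inequalities},
arXiv:2304.04856, 2023.

\bibitem{Las}
J.~B.~Lasserre,
\emph{Convexity in semialgebraic geometry and polynomial optimization},
SIAM J. Optim. 19 (2009), 1995--2014.

\bibitem{MHL}
V.~Magron, D.~Henrion and J.~B.~Lasserre,
\emph{Approximating Pareto curves using semidefinite relaxations},
Oper. Res. Lett. 42 (2014), 432--437.

\bibitem{NY}
J.~Nie and Z.~Yang,
\emph{The multi-objective polynomial optimization},
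Math. Oper. Res. 49 (2024), 2723--2748; arXiv:2108.04336.

\bibitem{Roc}
R.~T.~Rockafellar,
\emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{TKT}
T.~Tanaka, D.~Kuroiwa and K.~Tanaka,
\emph{Observations on conditions assuring
$\operatorname{int}A+B=\operatorname{int}(A+B)$},
RIMS K\^oky\^uroku 864, Kyoto University.

\end{thebibliography}

\end{document}
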